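# Parallel In-Place Permuting with Linear Work and Polylogarithmic Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms usually rearrange an array by copying it into a second array, because moving elements directly to their destinations creates conflicts. We show that the second array can be avoided for every permutation, with no asymptotic increase in expected work.

The input is an array of $n$ machine words, whose bits may be changed temporarily, and a read-only permutation that can be evaluated in constant time. We give a race-free Las Vegas fork-join algorithm that applies the permutation with $O(n)$ expected work and polylogarithmic span with high probability. It uses $O(\log n)$ words of sequential stack space and no heap, so it is a work-efficient algorithm in the strong parallel in-place model of Gu, Obeya, and Shun. It needs neither the inverse permutation nor any redundancy in the data. On one processor it takes linear expected time, which improves, for word data, on the classical $O(n\log n)$ bounds for permuting in place. The result is theoretical: the constants and the exponent in the span are large.

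## 1 Introduction

Memory capacity often limits the inputs that a multicore machine can process, which motivates *parallel in-place (PIP)* algorithms. Gu, Obeya, and Shun [15] formalized two fork-join models for them. In the *relaxed* model, an algorithm may use $O(n^{1-\epsilon})$ auxiliary space and $\tilde O(n^\epsilon)$ span. In the *strong* model, it must have polylogarithmic span and use only $O(\log n)$ words of stack when run sequentially. Their first example of what makes this hard is data movement: knowing where every element belongs does not tell us how to move the elements there in parallel.

That example is the *permuting* problem. Given an array $A$ and read-only access to a permutation $\pi$, we must move $A[i]$ to position $\pi(i)$ for every $i$. The sequential problem goes back to Knuth [18]. Fich, Munro, and Poblete [12] solve it in $O(n\log n)$ time with $O(\log n)$ words, and later work reduces the space [10]. These algorithms walk around whole cycles of $\pi$, so they have linear span or worse.

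Strong PIP algorithms are known for particular rearrangements, including search tree layouts [2], partition [19], and merging and random shuffling [16]. They exploit the form of the permutation, or they store bookkeeping bits in the order of pairs of elements. Neither is available for general permuting, where the input may be incompressible and its order must be remembered. Every permutation is a product of two rounds of swaps [27], but finding those swaps uses the positions of the elements on their cycles. Goodrich and Sridhar [13] stash elements in the private memories of synchronous processors, which a fork-join program cannot count on having.

The main contribution of this paper is a work-efficient strong PIP algorithm for arbitrary permutations (Theorem 5.1). Table 1 compares it with earlier bounds.

| Algorithm | Work | Span | Auxiliary words |
|---|---|---|---|
| Copying | $O(n)$ | $O(\log n)$ | $O(n)$ |
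| Fich et al. [12] | $O(n\log n)$ | sequential | $O(\log n)$ |
| Hashing (see [10]) | $O(n\log n)$ expected | sequential | $O(1)$ |
| Dudek et al. [10] | $O(n^{1+\epsilon})$ | sequential | $O(1)$ |
| Corollary 3.4 | $O(n\log^3 n)$ | $O(\log^4 n)$ | $O(\log n)$ |
| **Theorem 5.1** | $O(n)$ expected | $O(\log^{18} n)$ whp | $O(\log n)$ |

*Table 1: Applying a read-only permutation. Space is measured in a sequential execution. The earlier algorithms only move elements. Ours also read and temporarily change the bits of some elements.*

Our algorithm uses part of the array as working memory while that part is full of data, in the spirit of catalytic computation [5]. The first ingredient is the *sort-and-unsort reduction* of Section 3. It regards borrowed words as sorting keys, and transfers the permutation into their order with just two passes over $\pi$. The rest of its work has a polylogarithmic overhead but never evaluates $\pi$.

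The second ingredient, in Section 4, shrinks the problem by a polylogarithmic factor in linear expected work. We have no room to store the smaller permutation, and one pass over it costs as much as a pass over $\pi$. Since the reduction makes only two passes, the two ingredients together take linear work (Section 5).

## 2 Preliminaries

**Work-span model.** We use binary fork-join parallelism on a word RAM. Work is the number of instructions executed, and span is the length of the longest chain of dependent instructions. Let $\lambda=\lceil\log_2 n\rceil$. Words have at least $\lambda$ bits. Arithmetic, bitwise operations, and drawing a random bit take constant time. A bound $O(f)$ holds *with high probability (whp)* if, for every $c\ge1$, the bound $O(cf)$ holds with probability at least $1-n^{-c}$. We assume that $n$ exceeds a suitable constant, since smaller inputs can be copied to the stack.

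**Strong PIP algorithms.** An algorithm is strong PIP [15] if it has polylogarithmic span, allocates no heap memory, and uses $O(\log n)$ words of stack in a sequential execution. All of our algorithms are also *race-free*: two logically parallel instructions never access the same word unless both are reads.

Parallel loops, reductions, and rotations of an array of length $m\le n$ take $O(m)$ work, $O(\log n)$ span, and $O(\log n)$ stack [15].

**Problem definition.** Write $[n]=\{0,\dots,n-1\}$. To *apply* a permutation $\sigma$ to an array is to move the element at each position $i$ to position $\sigma(i)$. Applying $\sigma$ and then $\sigma'$ thus applies $\sigma'\sigma$. An involution is applied by one parallel loop of disjoint swaps.

Our input is an array $A$ of $n$ arbitrary words and a permutation $\pi$ of $[n]$. Evaluating $\pi(i)$ takes constant time, has no side effects, and does not read $A$. For example, $\pi$ may be a formula or a read-only table.

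**Borrowed memory.** A routine *borrows* a set of words if it works for any initial contents of those words and restores them before it returns. In our complete algorithms, all borrowed words belong to $A$.

## 3 The Sort-and-Unsort Reduction

An *enumerator* for a permutation $\sigma$ of $[m]$ is a race-free routine that calls a supplied constant-time action once on each pair $(i,\sigma(i))$, possibly in parallel.

**Theorem 3.1.** *Let $X$ be an array of $m\le n$ words, and let $\sigma$ be a permutation of $[m]$ with an enumerator. Suppose that we may borrow $10m$ words outside $X$, and that the enumerator itself accesses neither these words nor $X$. Then $\sigma$ can be applied to $X$ deterministically with two calls to the enumerator, plus $O(m\log^3 n)$ work, $O(\log^4 n)$ span, and $O(\log n)$ stack.*

*Proof.* View the borrowed words as two arrays $T$ and $U$ of $m$ keys. Each key has $b=5\lambda$ bits and occupies five words. When the keys of $T$ are distinct, let $\mathrm{rank}_T(i)$ be the number of keys smaller than $T[i]$, and define $\mathrm{rank}_U$ likewise.

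> **Algorithm 1: Sort-and-Unsort**
> 1. Make the keys of $T$ distinct, reversibly.
> 2. Apply $\mathrm{rank}_T$ to $X$, leaving $T$ unchanged.
> 3. Using the enumerator, swap $T[i]$ with $U[\sigma(i)]$ for every $i$.
> 4. Apply $\mathrm{rank}_U^{-1}$ to $X$, leaving $U$ unchanged.
> 5. Repeat line 3, and then undo line 1.

The swaps on line 3 are disjoint. After them, the key $U[\sigma(i)]$ has the rank that $T[i]$ had on line 2. Hence lines 2 and 4 together move the element at position $i$ to position $\sigma(i)$. Line 5 restores the borrowed words. Lemma 3.3 below implements lines 1, 2, and 4, and the undoing of line 1, within the stated bounds. ∎

### 3.1 Guided Partition

Suppose that each *position* $i$ of an array has a label from a set of constant size. Labels can be read in constant time, and they stay where they are when records move. Let $\kappa$ be the permutation that sorts the positions stably by label.

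**Lemma 3.2.** *For $m\le n$ records of $O(1)$ words each, we can apply $\kappa$, apply $\kappa^{-1}$, or enumerate $\kappa$ with $O(m\log n)$ work, $O(\log^2 n)$ span, and $O(\log n)$ stack.*

*Proof.* To apply $\kappa$, recurse on the two halves in parallel. Count the labels in each half, and then interleave the resulting $O(1)$ blocks with $O(1)$ rotations. To apply $\kappa^{-1}$, count first, undo the rotations, and then recurse. The counts are the same because the labels have not moved.

To enumerate $\kappa$, pass to each recursive call the first output position for each label. Counting the labels of the left half gives these positions for the right half.

In all three cases there are $O(\log n)$ levels. Each takes $O(m)$ work and $O(\log n)$ span, and keeps $O(1)$ words on the stack. ∎

### 3.2 Sorting by Borrowed Keys

Number the bits of a key $1,\dots,b$, starting with the most significant. A *$t$-class* is a maximal set of indices whose keys agree on the first $t$ bits. The following procedure visits every $t$-class and then restores the arrangement of $T$. The initial call is $\mathrm{Visit}([m],0)$.

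> **Algorithm 2: Visit$(I,j)$**, for an interval $I$ and a fixed target depth $t$
> 1. If $I$ is empty, return. If $j=t$, perform a *leaf action* on $I$ and return.
> 2. Partition $I$ by Lemma 3.2. The label of position $i$ is bit $j+1$ of $T[i]$, and its record consists of bits $j+2,\dots,b$.
> 3. Split $I$ into a prefix $I_0$ and a suffix $I_1$, where $|I_0|$ is the number of zero labels.
> 4. Call $\mathrm{Visit}(I_0,j+1)$ and $\mathrm{Visit}(I_1,j+1)$ in parallel.
> 5. Apply the inverse of the partition on line 2.

Our leaf actions change at most bit $t+1$, so the labels used on line 2 are intact on line 5.

By induction on $j$, each nonempty call corresponds to a $j$-class. On entry, bits $j+1,\dots,b$ of the positions in $I$ list the suffixes of the keys of this class in their original index order. Moreover, $I$ is the interval that the class would occupy if $T$ were sorted.

The intervals at one depth are disjoint. A traversal is therefore race-free and takes $O(m\log^2 n)$ work and $O(\log^3 n)$ span. Its stack holds $O(b)$ constant-size frames and one partition in progress, for $O(\log n)$ words in total.

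**Lemma 3.3.** *The following operations take $O(m\log^3 n)$ work, $O(\log^4 n)$ span, and $O(\log n)$ stack.*

*(a) If $T$ has distinct keys, apply $\mathrm{rank}_T$ or $\mathrm{rank}_T^{-1}$ to $X$, leaving $T$ unchanged.*

*(b) Transform an arbitrary $T$ so that its keys are distinct, keeping $b$ bits on the stack, or undo this transformation given those bits.*

*Proof.* For (a), traverse to depth $b$ with no leaf action. If the elements of $X$ accompany the suffixes on line 2 but not on line 5, then $X$ undergoes $\mathrm{rank}_T$. If they accompany them only on line 5, then $X$ undergoes the inverse partitions in the opposite order, which is $\mathrm{rank}_T^{-1}$.

For (b), let $\Phi_t$ be the number of pairs of indices that lie in a common $t$-class. One traversal computes $\Phi_t$ by summing $\binom{|I|}{2}$ over its leaves.

For $t<b$, let $\mathrm{Flip}_t$ complement bit $t+1$ in the last $\lfloor c/2\rfloor$ members, in index order, of each $t$-class of size $c$. This is also one traversal. It preserves the first $t$ bits, so it is an involution.

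For $t=0,\dots,b-1$, compute $\Phi_{t+1}$ with and without $\mathrm{Flip}_t$. Keep the better alternative and record the choice. A class of size $c$ has
$$\lfloor c/2\rfloor\lceil c/2\rceil\ \ge\ \tfrac12\tbinom c2$$
pairs with one member in each half. Each such pair differs in bit $t+1$ under exactly one alternative. The better alternative therefore gives $\Phi_{t+1}\le\frac34\Phi_t$, and later flips do not affect this.

Since $(3/4)^5<1/4$, we finish with $\Phi_b<4^{-\lambda}n^2\le1$, so the keys are distinct. Repeating the recorded flips in reverse order restores $T$. We have used $O(b)$ traversals. ∎

### 3.3 Deterministic Permuting

Split $[n]$ into twelve intervals of nearly equal size. Label position $i$ by the interval that contains $\pi(i)$, and apply the partition $\kappa$ of Lemma 3.2 to $A$. Every element is now in its destination interval.

Inside an interval $J$, the remaining permutation sends $\kappa(i)$ to $\pi(i)$ for each $i$ with $\pi(i)\in J$. Enumerating $\kappa$ gives an enumerator for it that reads only $\pi$. We apply Theorem 3.1 to the twelve intervals in turn, each time borrowing from the other eleven. This gives the following.

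**Corollary 3.4.** *An array of $n$ words can be permuted by a deterministic race-free strong PIP algorithm with $O(n\log^3 n)$ work and $O(\log^4 n)$ span.*

**Related work.** Algorithm 2 builds and dismantles a wavelet tree [14] inside its keys. Sequential constructions of this kind appear in [6, 25]. Catalytic memory has been used for in-place linear algebra [7], and for sequential sorting in $n^{1+o(1)}$ time with a separate catalytic tape [22]. What we need from Theorem 3.1 is that the number of passes over the permutation is constant.

## 4 Contraction in Linear Work

### 4.1 Rulers and Segments

We use the ruling-set approach to list ranking (see [24]). Let $\rho$ be a permutation, and call some of its points *rulers*. The *segment* of a ruler $x_0$ is $x_0,x_1,\dots,x_{j-1}$, where $x_{i+1}=\rho(x_i)$ and $j\ge1$ is the least index for which $x_j$ is a ruler. The map $x_0\mapsto x_j$ is the *first-return permutation* of the rulers. A point is *lost* if its cycle contains no ruler. The segments partition the points that are not lost.

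To *shift* a segment, swap $X[x_0]$ with $X[x_1],\dots,X[x_{j-1}]$ in this order. Afterwards, positions $x_1,\dots,x_{j-1}$ hold their final elements, and position $x_0$ holds the element destined for $x_j$. We can therefore apply $\rho$ by moving the lost elements, shifting all segments in parallel, and applying the first-return permutation to the rulers.

This is efficient if segments are short and few points are lost. To obtain these properties for an arbitrary permutation, we compose it with a random permutation that is easy to undo, as in randomized routing [26]. The random permutation must be evaluated in constant time, and its seed must fit in $O(\log n)$ words.

**Parameters.** Let $L$ be the power of four with $\sqrt\lambda\le L<4\sqrt\lambda$, and set
$$G=L^{10},\qquad k=4\lambda,\qquad \ell=2L\lambda,\qquad \theta=1-1/L.$$
In the rest of this section, $\sigma$ is a fixed permutation of $[N]$, where $N=q^2$ is a square divisible by $L$ and $n/\lambda^4\le N\le n$.

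Divide $[N]$ into *rows* of $L$ consecutive points and *groups* of $G$ consecutive points. The last group may be shorter. The rulers are the multiples of $L$, so there are $\theta N$ non-rulers. We write $(N)_j=N(N-1)\cdots(N-j+1)$.

### 4.2 Random Tables in Borrowed Memory

We use the powering generator of Alon, Goldreich, Håstad, and Peralta [1].

**Lemma 4.1.** *For $r\ge\lambda$, a seed of $O(r)$ random bits defines bits $z_0,\dots,z_{n-1}$ such that any $j\le r$ of them take any prescribed values with probability $(1\pm1/n)2^{-j}$. Each bit can be computed in $O(r^2)$ time with $O(r/\lambda)$ words.*

*Proof.* Let $d$ be the least number of the form $2\cdot3^e$ with $d\ge r+2\lambda$. The polynomial $x^d+x^{d/2}+1$ is irreducible over $\mathbb F_2$ [20], and we use it to represent $\mathbb F_{2^d}$. Choose field elements $\alpha$ and $\beta$ uniformly, and let $z_i$ be the inner product modulo two of $\alpha^i$ and $\beta$.

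A nonempty parity of the $z_i$ is unbiased unless $\alpha$ is a root of a certain nonzero polynomial of degree less than $n$. Its bias is thus at most $n2^{-d}\le2^{-r}/n$, and Fourier inversion gives the probability bound. Computing $z_i$ takes $O(\lambda)$ field multiplications, each consisting of $d$ shift-and-XOR steps on $O(d/\lambda)$ words. ∎

To *mask* a table of at most $n$ borrowed bits, draw a fresh seed with $r=8\lambda^2$ and XOR the generated bits into the table, handling different words in parallel. Whatever the table contained before, its bits now satisfy the probability bound of Lemma 4.1, and each entry can be read in constant time. Repeating the XOR restores the table. The seed occupies $O(\lambda)$ words, and masking costs $O(\lambda^4)$ work per bit. We define two permutations from independently masked tables.

**The local permutation $h$.** A table $H$ has one entry of $\log_2L$ bits for each group, each in its own word. Let
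$$h(x)=x\oplus H[\lfloor x/G\rfloor].$$
This is an involution that preserves every row. Since $\ell\log_2L\le 8\lambda^2$, any $j\le\ell$ entries take prescribed values with probability at most $2L^{-j}$.

**The global permutation $g$.** Identify $[N]$ with $\mathbb Z_q^2$. Twelve tables $f_1,\dots,f_{12}$ each have $q$ entries of $2\lambda$ bits, which we read modulo $q$. Any $j\le k$ entries of one table take prescribed residues with probability $(1\pm O(1/n))q^{-j}$. Layer $i$ is the involution
$$(u,v)\mapsto(f_i(v)-u,\ v)\quad\text{for odd }i,\qquad (u,v)\mapsto(u,\ f_i(u)-v)\quad\text{for even }i.$$
Let $g$ consist of layers $1,\dots,12$ in order. The next proof follows the analysis of Feistel networks [21, 23] and the reduction of error by composition [17].

**Lemma 4.2.** *There is an $\varepsilon=o(1/N)$ such that, for any event decided by at most $k$ adaptive evaluations of a permutation, its probabilities under $g$ and under a uniformly random permutation differ by at most $\varepsilon$. The same holds if $g$ is composed on either side with fixed permutations.*

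*Proof.* Consider the first four layers. Fix $k$ distinct inputs $(u_i,v_i)$ and $k$ distinct outputs $(u_i'',v_i'')$, and put
$$u_i'=f_1(v_i)-u_i,\qquad v_i'=f_4(u_i'')-v_i''.$$
For $i\ne j$, the equality $u_i'=u_j'$ is impossible if $v_i=v_j$, and otherwise has probability $O(1/q)$. The same reasoning applies to $v_i'=v_j'$. So with probability $1-O(k^2/q)$, the $u_i'$ are distinct and the $v_i'$ are distinct.

In that case, the inputs map to the outputs if $f_2(u_i')=v_i+v_i'$ and $f_3(v_i')=u_i'+u_i''$ for all $i$. This has probability at least $(1-O(1/n))N^{-k}$.

Hence the transition matrix of four layers on $k$-tuples of distinct points has every entry at least $(1-\delta)/(N)_k$, for some $\delta=O(k^2/q)$. This matrix is doubly stochastic, so it equals $(1-\delta)J+\delta K$, where $J$ is the uniform transition matrix and $K$ is doubly stochastic. Since $JK=KJ=J$, the product of three such matrices has every entry at least $(1-\delta^3)/(N)_k$.

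Take $\varepsilon=\delta^3=O(k^6N^{-3/2})$. Pad an adaptive procedure so that it evaluates exactly $k$ distinct points. Every transcript then has at least $1-\varepsilon$ times its probability under a uniform permutation, so the total variation distance is at most $\varepsilon$. Fixed permutations can be absorbed into the procedure. ∎

### 4.3 Short Segments and Few Lost Points

Let $\rho=hg\sigma$. A *free path* is a sequence of distinct non-rulers, each the image of the previous one under $\rho$. Free paths can be longer than $k$, so Lemma 4.2 alone does not control them. We use $h$ to handle the longer ones.

**Lemma 4.3.** *With probability at least $3/4$, no free path has $\ell$ points and at most $8L$ points are lost.*

*Proof.* A *loop of length $u$* is a sequence of non-rulers $x_1,\dots,x_{u+1}$ with $x_{i+1}=\rho(x_i)$, in which $x_1,\dots,x_u$ lie in distinct groups and $x_{u+1}$ lies in the group of $x_1$. We allow $x_{u+1}=x_1$. We first show that each of the following events has probability $o(1)$.

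- $B_1$: some free path with $k$ points has two points in one group.
- $B_2$: some free path with $\ell$ points has all its points in distinct groups.
- $B_3$: there is a loop of length $u$ with $k\le u<\ell$.

We will use that $\theta^\lambda\le e^{-\sqrt\lambda/4}$, which decays faster than any power of $\lambda$.

*The event $B_1$.* There are at most $k^2G(\theta N)_{k-1}$ sequences of $k$ distinct non-rulers with two points in one group. Under a uniform permutation, each is a path with probability $1/(N)_{k-1}$. Whether such a path starts at a given point is decided by fewer than $k$ evaluations. Fixing $h$, applying Lemma 4.2, and summing over the starting points gives
$$\Pr[B_1]\le k^2G\theta^{k-1}+N\varepsilon=o(1).$$

*The event $B_2$.* Now fix $g$, and let $\varphi=g\sigma$. Define an $N\times N$ matrix $M$ by setting $M[x,y]=1/L$ if $y$ is a non-ruler in the same row as $\varphi(x)$, and $M[x,y]=0$ otherwise. We have $\sum_yM[x,y]=\theta$ for every $x$ and $\sum_xM[x,y]\le1$ for every $y$. The operator norm therefore satisfies $\|M\|\le\sqrt\theta$.

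Suppose that $j\le\ell$ and that $x_2,\dots,x_{j+1}$ are non-rulers in distinct groups. The condition $\rho(x_i)=x_{i+1}$ requires $\varphi(x_i)$ to be in the same row as $x_{i+1}$, and it prescribes the entry of $H$ for the group of $x_{i+1}$. Thus
$$\Pr_H[\rho(x_i)=x_{i+1}\text{ for all }i\le j]\ \le\ 2\prod_{i=1}^jM[x_i,x_{i+1}].\tag{1}$$
Summing (1) over all sequences gives $\Pr[B_2]\le2N\theta^{\ell-1}=O(Ne^{-2\lambda})=o(1)$.

*The event $B_3$.* Let $\Gamma[x,y]$ be $1$ if $x$ and $y$ share a group and $0$ otherwise, so that $\|\Gamma\|\le G$. In a loop, the points $x_2,\dots,x_{u+1}$ lie in distinct groups, so (1) applies. For fixed $g$ and $4\lambda\le u<\ell$, the expected number of loops of length $u$ is at most
$$2\operatorname{tr}(M^u\Gamma)\ \le\ 2\,\|M^\lambda M^{u-2\lambda}\|_F\,\|M^\lambda\Gamma\|_F\ \le\ 2G\theta^\lambda\|M^\lambda\|_F^2,\tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm.

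We bound $\mathbb E_g\|M^\lambda\|_F^2$ by exposing walks one step at a time, as in [4]. A walk from $x$ is specified by offsets $c_1,\dots,c_\lambda\in[L]$. Step $i$ applies $\varphi$ and then moves to offset $c_i$ in the row reached. The transition matrix of a walk with uniform offsets dominates $M$ entrywise. Hence $\sum_yM^\lambda[x,y]^2$ is at most the probability that two independent walks from $x$ end at the same point.

The two offset sequences are equal with probability $L^{-\lambda}\le1/N$. Fix two different sequences, and suppose for the moment that $\varphi$ is uniform. Trace the first walk and then the second, evaluating $\varphi$ at no more than $2\lambda$ distinct points. Except with probability $O(\lambda^2L/N)$, every newly exposed value lies in a row not seen before, where the row of $x$ counts as seen.

In that case, the first walk never repeats a row. At the first differing offset, the second walk reaches a different point of the same row, and from then on it enters only new rows. So the endpoints differ. Applying Lemma 4.2 and summing over $x$ gives
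$$\mathbb E_g\|M^\lambda\|_F^2\le N\left(\frac1N+O\!\left(\frac{\lambda^2L}{N}\right)+\varepsilon\right)=O(\lambda^2L).$$
With (2), this yields $\Pr[B_3]=O(\ell G\lambda^2L\,\theta^\lambda)=o(1)$.

*Long free paths and cycles.* Suppose that none of the three events occurs. We claim that a free path with at least $k$ points has all its points in distinct groups. Otherwise, a closest pair in a common group delimits a loop of some length $u$. Then $u<\ell$ because $B_2$ fails, and so $u<k$ because $B_3$ fails. The pair then lies in a subpath with $k$ points, which gives $B_1$.

The claim and the failure of $B_2$ imply that no free path has $\ell$ points. A cycle without rulers of length $u\ge k$ would thus have $u<\ell$ and would lie in distinct groups, which gives $B_3$. Hence every lost point is on a cycle of length less than $k$.

*Short cycles.* Under a uniform permutation, the expected number of points on cycles of length $j$ without rulers is $(\theta N)_j/(N)_j\le\theta^j$. By Lemma 4.2, the expected number of lost points on cycles of $\rho$ shorter than $k$ is at most
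$$\sum_{j\ge1}\theta^j+N\varepsilon=L-1+o(1)\le L.$$
By Markov's inequality, this number exceeds $8L$ with probability at most $1/8$. The total failure probability is $1/8+o(1)\le1/4$. ∎

### 4.4 One Round of Contraction

From now on, $\sigma$ is evaluated by a sequential routine that uses $O(\log n)$ words and writes no shared memory. It reads neither $X$ nor the words that this round borrows. Let $C(\sigma)$ be the total time to evaluate $\sigma$ once at every point, and let $\tau(\sigma)$ be the maximum time for one evaluation. Both $g$ and $h$ take constant time, so $C(\rho)\le C(\sigma)+O(N)$.

**Testing the segments.** From every ruler in parallel, follow $\rho$ until the next ruler, stopping after $\ell$ steps. Reject if some walk does not finish. The walks lie in disjoint segments, so the test takes $O(C(\rho))$ work even when it rejects.

**Finding the lost points.** We cannot mark the points that the segments cover. Instead we use hashed counts and sums, as in straggler identification [11].

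Let $R=256L^2=O(\lambda)$. Choose a uniformly random odd $\mu<2^\lambda$, and let
$$\eta(x)=\left\lfloor \frac{R\,(\mu x\bmod2^\lambda)}{2^\lambda}\right\rfloor.$$
Two distinct points collide under $\eta$ with probability at most $2/R$ [9]. So $\eta$ is injective on any fixed set of at most $8L$ points with probability at least $3/4$.

Divide the rows among parallel tasks, with $G$ consecutive rows per task. Each task borrows its own table of $R$ cells, where a cell is a pair of counters modulo $2^{2\lambda}$. The task adds $(1,x)$ to cell $\eta(x)$ for every point $x$ in its rows. It subtracts $(1,x)$ from cell $\eta(x)$ for every point $x$ in the segments of its rulers.

Before and after this pass, we sum each of the $R$ cells over all tasks, one reduction at a time, and keep the totals on the stack. Every point that is not lost cancels. The differences are therefore exactly the number and the sum of the lost points hashed to each cell. A second pass with opposite signs restores the tables. We reject if any count exceeds one. Otherwise the sums list all lost points, of which there are at most $R$.

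> **Algorithm 3: Contract$(X,\sigma)$**
> 1. Mask the tables of $g$ and $h$, and let $\rho=hg\sigma$. Test the segments and, if they pass, find the lost points. On rejection, unmask the tables and repeat with fresh randomness.
> 2. Apply $\rho$ to the lost points, using a stack buffer of $R$ words.
> 3. Shift all segments in parallel.
> 4. Apply the first-return permutation $\sigma'$, renumbered to $[N/L]$, to the array $X[0],X[L],X[2L],\dots$.
> 5. Apply $h$ to $X$, followed by the twelve layers of $g$ in reverse order.
> 6. Unmask the tables.

**Correctness and efficiency.** Lines 2–4 apply $\rho$, so after line 5 we have applied $g^{-1}h\rho=\sigma$. This holds for every accepted choice of seeds. By Lemma 4.3, each attempt on line 1 is accepted with probability at least $(3/4)^2>1/2$.

The masked tables contain $O(\lambda\sqrt n+n\log\lambda/\lambda^5)$ bits, so masking takes $O(n)$ work and $O(\lambda^5)$ span. Apart from line 4, everything else takes $O(n+C(\sigma))$ work per attempt. The span is dominated by a task that walks $G$ segments. The counters occupy $O(R\lceil N/(LG)\rceil)=O(n/\lambda^{4.5})$ words. The stack holds thirteen seeds and $O(R)$ further words.

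We never store $\sigma'$. We evaluate it by walking a segment, and the masked tables stay fixed during line 4. Since the segments are disjoint, we obtain the following.

**Lemma 4.4.** *Excluding line 4, Algorithm 3 takes $O(n+C(\sigma))$ expected work and $O(G\ell\,\tau(\sigma)\log n)$ span whp. It uses $O(\log n)$ stack and borrows $O(n/\lambda^4)$ words. The subproblem always satisfies*
$$C(\sigma')\le C(\sigma)+O(n)\qquad\text{and}\qquad\tau(\sigma')=O(\ell\,\tau(\sigma)).$$

**Related work.** Cook and Pyne [8] also add a removable random shift to catalytic memory. Here the shift turns borrowed words into hash tables that can be read in constant time.

## 5 Work-Efficient Strong PIP Permuting

### 5.1 Obtaining Memory to Borrow

Algorithm 3 needs words that do not take part in the permutation. We obtain them by first finishing a small suffix of $A$. Let $q_0$ be the largest multiple of $L^3$ with $q_0^2\le n-20n/\lambda^3$, and set
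$$N_0=q_0^2,\qquad S=\{N_0,\dots,n-1\},\qquad s=|S|.$$
Then $s\ge20n/\lambda^3$ and $s=O(n/\lambda^3)$.

For $j\in[s]$, pair position $N_0-s+j$ with position $N_0+j$. Draw a seed for Lemma 4.1 with $r=2\lambda$, and let the involution $\gamma$ exchange the two positions of pair $j$ if $z_j=1$. We compute these bits directly from the seed. Evaluating $\gamma$ takes $O(\lambda^2)$ time at a paired position and constant time elsewhere. For $\tilde\pi=\gamma\pi\gamma$, we therefore have $C(\tilde\pi)=O(n+s\lambda^2)=O(n)$.

Call the seed *good* if there are no $2\lambda$ distinct points of $S$ that are consecutive under $\tilde\pi$. Such points would be the images under $\gamma$ of distinct points $x,\pi(x),\dots,\pi^{2\lambda-1}(x)$. Now $\gamma$ sends exactly one point of each pair into $S$, and no unpaired point. For a fixed $x$, the event is thus either impossible or prescribes $2\lambda$ different bits $z_j$. A union bound shows that the seed is bad with probability at most $2n\cdot4^{-\lambda}\le2/n$.

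To test the seed, walk from each $x\in S$ until the walk leaves $S$, returns to $x$, or has visited $2\lambda$ points of $S$. This takes $O(s\lambda^3)=O(n)$ work and $O(\lambda^3)$ span. We repeat until the seed is good.

### 5.2 The Algorithm

> **Algorithm 4: Permute$(A,\pi)$**
> 1. Find a good seed, and apply $\gamma$ to $A$.
> 2. Apply $\tilde\pi$ on each of its cycles that is contained in $S$.
> 3. Taking $[N_0]$ as the set of rulers, shift all segments of $\tilde\pi$. Let $\sigma_0$ be the first-return permutation.
> 4. Apply $\sigma_0$ to the first $N_0$ positions, borrowing from $S$. Use six nested rounds of Algorithm 3, and solve the innermost subproblem with Algorithm 1.
> 5. Apply $\gamma$ to $A$.

On line 2, each $x\in S$ repeats its test walk. If the walk returns to $x$ and $x$ is its smallest point, then $x$ shifts the whole cycle as a single segment.

**Correctness.** By Section 4.1, lines 2–4 apply $\tilde\pi$. The whole algorithm therefore applies $\gamma\tilde\pi\gamma=\pi$.

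Let $\sigma_j$ be the permutation that remains after $j$ rounds, and let $N_j=N_0/L^j$ be its size. Since $L$ is a power of four and $L^3$ divides $q_0$, each of $N_0,\dots,N_5$ is a square divisible by $L$. Each is also at least $n/\lambda^4$, as Section 4 requires.

The six rounds borrow $O(n/\lambda^4)$ words in total, and Algorithm 1 borrows $10N_6\le10n/\lambda^3$ words. These fit in disjoint parts of $S$.

**Work.** Lines 1–3 and 5 take $O(n)$ expected work, and $C(\sigma_0)=O(n)$. By Lemma 4.4, $C(\sigma_j)=O(n)$ for all $j\le6$, and the six rounds take $O(n)$ expected work. A parallel loop that evaluates $\sigma_6$ at every point is an enumerator with $O(n)$ work. By Theorem 3.1, the innermost subproblem takes $O(n+N_6\lambda^3)=O(n)$ work.

**Span.** A good seed gives $\tau(\sigma_0)=O(\lambda^3)$. Since $\ell=O(\lambda^{3/2})$, we have $\tau(\sigma_j)=O(\lambda^{3+3j/2})$. The dominant term is the last round of contraction, whose span is $O(G\ell\,\tau(\sigma_5)\lambda)=O(\lambda^{18})$ whp.

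**Space and races.** A constant number of routines are nested, and each uses $O(\log n)$ words of stack. Evaluations read only $\pi$, seeds, and masked tables. A masked table is written only on lines 1 and 6 of its own round, when no evaluation is in progress. Parallel writes go to disjoint segments, cycles, swaps, intervals, or table entries. Hence there are no races.

We have proved our main result.

**Theorem 5.1.** *Let $A$ be an array of $n$ words of at least $\lceil\log_2n\rceil$ bits, and let $\pi$ be a read-only permutation of $[n]$ that can be evaluated in constant time without reading $A$. A randomized race-free fork-join algorithm applies $\pi$ to $A$ with $O(n)$ expected work and $O(\log^{18}n)$ span whp. Its output is always correct, and it always uses $O(\log n)$ words of sequential stack and no heap. It inspects and temporarily changes the bits of only $O(n/\log^3n)$ elements.*

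### 5.3 Consequences

**The inverse direction.** The same bounds hold for applying $\pi^{-1}$, that is, for the simultaneous assignment $A[i]\gets A[\pi(i)]$, still using only evaluations of $\pi$. Choose and test the seeds as before, which does not move any data. Then perform the inverses of the data movements in reverse order.

A shift is inverted by a forward walk that swaps positions $(x_0,x_1),(x_1,x_2),\dots,(x_{j-2},x_{j-1})$. The lost points are handled through the same buffer. In Algorithm 1, we exchange the keys, apply $\mathrm{rank}_U$, exchange the keys back, and apply $\mathrm{rank}_T^{-1}$.

**Scheduling.** A work-stealing scheduler runs a fork-join computation with work $W$, span $D$, and sequential stack space $S_1$ on $P$ processors in $O(W/P+D)$ expected time and $O(PS_1)$ space [3]. This gives the following.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, either $\pi$ or $\pi^{-1}$ can be applied on $P$ processors in $O(n/P+\mathrm{polylog}\,n)$ expected time with $O(P\log n)$ auxiliary words. In particular, one processor can permute in $O(n)$ expected time with $O(\log n)$ auxiliary words.*

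Every change of array layout with a constant-time index formula thus has a work-efficient strong PIP algorithm. Examples are transposing a matrix of any shape, converting to a tiled layout, and reordering the axes of an array with a constant number of dimensions.

## 6 Conclusion

We showed that any read-only permutation with constant-time evaluation can be applied to an array of words in the strong PIP model, with linear expected work and without races. We have not implemented the algorithm, and it would need much smaller constants and span to be practical. It remains open whether linear work can be achieved deterministically. We also do not know whether near-linear work is possible in the race-free strong PIP model when elements can only be moved and never inspected.
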